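\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\textrm{Pr}}
\newcommand{\Inf}{\mathrm{Inf}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{defn}{Definition}
\newtheorem*{rmk}{Remark}

\title{Hereditarily Unate Functions are Halfspaces\\ up to a Bounded Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A Boolean function $f:\{\pm1\}^n\to\{0,1\}$ is \emph{unate} if it is monotone, in one direction or the other, in each coordinate. Halfspaces (indicator functions of linear inequalities, including the constants) are unate, and this alone controls their average sensitivity. Kane \cite{kane} proved that an intersection of $k\geq 2$ unate functions has average sensitivity $O(\sqrt{n\log k})$, and that halfspaces attain this bound.

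Kane also proved that an intersection of $k$ halfspaces has noise sensitivity $O(\sqrt{\epsilon\log k})$ at noise rate $\epsilon$, and he pointed out that this second bound fails for unate functions. His proof, following Peres \cite{peres} and Diakonikolas et al.\ \cite{drst}, merges the coordinates into bins, with signs, and applies the first bound to the result. It therefore works without change for intersections of functions of the following kind.

\begin{defn}
A \emph{signed minor} of $f$ is a function $g(b_1,\ldots,b_m)=f(z_1b_{j_1},\ldots,z_nb_{j_n})$, where $z\in\{\pm1\}^n$ and $j_1,\ldots,j_n\in[m]$. We call $f$ \emph{hereditarily unate} if all of its signed minors are unate.
\end{defn}

We ask how much more general this is. How far from a halfspace can a hereditarily unate function be?

The exact version of this question is old. By Lemma \ref{tradeLem} below, these are the functions called \emph{completely monotonic} or \emph{$2$-asummable} in threshold logic, and \emph{$2$-trade robust} in voting theory. It was once hoped that this property characterized halfspaces. Moore found a counterexample in twelve variables, and Winder showed that no asummability condition of bounded order suffices (see \cite{muroga,tz} and the survey \cite{ffk}). Relaxed kinds of weighted representation are studied in \cite{gs,ghs}, and classes of unate functions closed under unsigned minors arise in promise constraint satisfaction \cite{bm}. We know of no earlier result showing that completely monotonic functions must be close to halfspaces. We show that the hoped-for characterization is wrong by only a bounded number of bits.

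The \emph{influence} $\Inf_i(f)$ is the probability, for uniform $x$, that flipping $x_i$ changes $f(x)$.

\begin{thm}\label{mainThm}
There is an absolute constant $C$ with the following property. Let $f$ be hereditarily unate, and let $T$ consist of its $\min(C,n)$ most influential coordinates. Then there is a halfspace $h$, not depending on the coordinates in $T$, so that $h(x)=f(x)$ at every $x$ where the value of $f$ cannot be changed by altering coordinates in $T$.
\end{thm}

In particular, $f$ and $h$ can disagree only within Hamming distance $C$ of the boundary of $f$. The conclusion is pointwise, and $f$ need not be balanced, have small influences, or have any symmetry. Our proof gives $C=2804$, which we have not tried to optimize. For the uniform distribution we obtain:

\begin{cor}\label{distCor}
If $f$ is hereditarily unate and all of its influences are at most $\tau$, then there is a halfspace $h$ with
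$$
\pr(f(x)\neq h(x))=O(\tau).
$$
\end{cor}

This is the correct order. Moreover, although there are only $2^{O(n^2)}$ halfspaces, the class to which these results apply is very large.

\begin{thm}\label{lowerThm}
There are $2^{2^{\Omega(n)}}$ hereditarily unate functions in $n$ variables. For arbitrarily small $\tau>0$, there is a hereditarily unate function with all influences at most $\tau$ which differs from every halfspace with probability $\Omega(\tau)$.
\end{thm}

Theorem \ref{mainThm} comes from a statement about rounding. We identify points of the cube with subsets of $[n]$, and subsets with their indicator vectors in $\{0,1\}^n$.

\begin{defn}
A set $x$ \emph{wins} if $f(x)=1$, and \emph{loses} otherwise. We call $f$ \emph{ordered} if a winning set remains winning whenever an element is added to it or is replaced by a smaller one.
\end{defn}

\begin{prop}\label{mainProp}
Let $f$ be ordered and hereditarily unate, with $n\geq1402$. Let $T=[1402]$ and $U=[n]\setminus T$. Suppose that $p$ is a convex combination of winning subsets of $U$, and that $y\subseteq U$ satisfies $|\sum_{i\leq j}(y_i-p_i)|<1$ for all $j$. Then $T\cup y$ wins.
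\end{prop}

Because Theorem \ref{mainThm} is pointwise, it also gives approximations from above and below, with no assumption on the influences.

\begin{cor}\label{foolCor}
Let $f$ be hereditarily unate and let $1\leq t\leq n$. There are Boolean functions $h^-\leq f\leq h^+$ with $\E[h^+-h^-]=O(t^{-1/2})$, both of which become halfspaces under every assignment to the $t$ most influential coordinates of $f$. Consequently, for $\epsilon\in(0,1/2)$, every $O(\epsilon^{-2}\log^2(1/\epsilon))$-wise independent distribution fools $f$ with error $\epsilon$.
\end{cor}

\begin{rmk}
For halfspaces, the last statement is a theorem of Diakonikolas et al.\ \cite{dgjsv}, which we use.
\end{rmk}

\section{Proofs of the Approximation Bounds}

The plan for Proposition \ref{mainProp} is as follows. The midpoint of two winning sets can be rounded to a winning set at the price of $O(1)$ elements of $T$. Iterating, as in the work of Hyers and Ulam \cite{hu} on approximate convexity, handles a combination of $N$ sets at a price of $O(\log N)$. The work lies in removing the logarithm. We cut $U$ into $\mathrm{polylog}(N)$ intervals, within each of which the elements have nearly equal value. If rearranging elements within these intervals matters little, then Carath\'eodory's theorem reduces $N$. If it matters a lot, then these rearrangements give a much finer currency in which to pay for rounding. The outcome resembles the Kalton--Roberts theorem \cite{kr} on nearly additive set functions, though we do not use that theorem.

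\begin{lem}\label{tradeLem}
A function is hereditarily unate if and only if there are no winning $x,y$ and losing $z,w$ with $x+y=z+w$.
\end{lem}
\begin{proof}
The condition is the same in $\pm1$ and in $0/1$ coordinates, and here we use the former. If a signed minor is not unate, then it increases along one edge and decreases along a parallel edge. The four endpoints give $x,y,z,w$. Conversely, given these points, use three bins, according to whether $x_i=y_i$, or $x_i=z_i\neq y_i$, or $x_i=w_i\neq y_i$. Use the coordinates of $x$ as signs. The resulting minor is $1$ at $(1,1,1)$ and $(1,-1,-1)$, and is $0$ at $(1,1,-1)$ and $(1,-1,1)$, so it is not unate.
\end{proof}

From now on we use $0/1$ coordinates, and $f$ is hereditarily unate. Call $v\in\{0,\pm1\}^n$ \emph{safe} if $x+v$ wins whenever $x$ wins and $x+v\in\{0,1\}^n$. Lemma \ref{tradeLem} says that
\begin{equation}\label{safeEqn}
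\text{for every $v\in\{0,\pm1\}^n$, either $v$ or $-v$ is safe.}
\end{equation}
In particular, if $x$ wins and $y$ loses, then $x-y$ is safe.

After negating coordinates we may assume that $f$ is increasing. Numbering the coordinates by decreasing influence then makes $f$ ordered. Indeed, suppose that $e_i-e_j$ is not safe. Then $e_j-e_i$ is safe, and strictly more winning sets contain $j$ than contain $i$. For an increasing function this means that $\Inf_j(f)>\Inf_i(f)$.

For a real vector $p$, put
$$
P_j(p)=p_1+\cdots+p_j,\qquad \|p\|=\max_j|P_j(p)|.
$$
A set $y$ \emph{dominates} $x$ if $P_j(y)\geq P_j(x)$ for all $j$. In that case $|y|\geq|x|$, and the $k^{th}$ element of $y$ is at most the $k^{th}$ element of $x$. So for ordered $f$, any set dominating a winning set wins.

For $p\in[0,1]^n$, let $r(p)$ be the set with $P_j(r(p))=\lfloor P_j(p)\rfloor$. It is contained in the support of $p$. To \emph{balance} two sets $x,y$ is to replace them by the sets $z,w$ with
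$$
P_j(z)=\left\lceil\frac{P_j(x)+P_j(y)}2\right\rceil,\qquad P_j(w)=\left\lfloor\frac{P_j(x)+P_j(y)}2\right\rfloor.
$$
These are the discrete midpoints of discrete convex analysis \cite{murota}. We have $z+w=x+y$, and $z$ dominates $w$. By Lemma \ref{tradeLem}, if $x$ and $y$ both win then $z$ wins, and if both lose then $w$ loses.

Now let $f,T,U$ be as in Proposition \ref{mainProp}. Put $B=700$, so that $T=[2B+2]$. For $x\subseteq U$, let $\nu(x)$ be the least $s\in\{0,\ldots,2B\}$ for which $[s]\cup x$ wins, and let $\nu(x)=2B$ if there is none. For $p\in[0,1]^U$, let $\nu(p)=\nu(r(p))$. Adding a safe vector supported on $U$ to a set cannot increase $\nu$. By domination, $\nu(x)\leq|A|$ whenever $A\subseteq T$ and $A\cup x$ wins, and
\begin{equation}\label{lipEqn}
|\nu(p)-\nu(q)|\leq\lceil\|p-q\|\rceil .
\end{equation}

\begin{lem}\label{midLem}
Let $p,q\in[0,1]^U$ and $c=(p+q)/2$. Then $\nu(c)\geq\min(\nu(p),\nu(q))-1$. If $\nu(p),\nu(q)<2B$, then also
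$$
\nu(c)\leq\frac{\nu(p)+\nu(q)}2+2.
$$
\end{lem}
\begin{proof}
Let $s=\min(\nu(p),\nu(q))-1$, which we may assume is nonnegative. Balancing the losing sets $[s]\cup r(p)$ and $[s]\cup r(q)$ gives a losing set $[s]\cup w$ with $w\subseteq U$ and $\|w-r(c)\|\leq1$. The first bound follows from \eqref{lipEqn}.

For the second, let $s=\lceil(\nu(p)+\nu(q))/2\rceil$. Balancing $[\nu(p)]\cup r(p)$ and $[\nu(q)]\cup r(q)$ gives a winning set $z$. It has $P_j(z)\leq\min(j,s)$ for $j\in T$, and $P_j(z)\leq s+\lceil P_j(c)\rceil$ for $j\in U$. Hence it is dominated by $[s+1]\cup r(c)$.
\end{proof}

\begin{lem}\label{logLem}
Let $p$ be a convex combination of at most $m=2^\ell$ winning subsets of $U$. Then $p=\frac1m\sum_{a=1}^m p^a$ for some $p^a\in[0,1]^U$ with $\nu(p^a)\leq5$. Furthermore, $\nu(p)\leq2\ell+5$.
\end{lem}
\begin{proof}
Consider the segment joining two winning subsets of $U$. Each dyadic point on it is reached from an endpoint by repeatedly averaging with endpoints. By Lemma \ref{midLem}, this preserves the bound $\nu\leq4$. By \eqref{lipEqn}, we have $\nu\leq5$ on the whole segment.

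We now use Walker's alias method \cite{walker}. Pad the combination with zero weights so that it has exactly $m$ terms. Take all of the weight of the lightest term, and enough from the heaviest other term to make $1/m$. This leaves $m-1$ terms of total weight $(m-1)/m$, and we repeat. In this way $p$ is written as the average of $m$ points, each on a segment as above.

The last bound is trivial if $2\ell+5\geq2B$. Otherwise it follows by averaging these points in pairs for $\ell$ rounds.
\end{proof}

A \emph{swap} is a vector $e_i-e_j$ with $i<j$ in $U$, and its \emph{span} is the interval $[i,j]$. Swaps are safe and have norm $1$. If $f$ were a halfspace, we could cut $U$ into intervals on which the weights are nearly constant, and swaps within an interval would be worth very little. The next lemma finds such intervals without having any weights.

\begin{lem}\label{partLem}
For each integer $L\geq1$, there is a partition $\mathcal P_L$ of $U$ into at most $12L+1$ intervals with the following property. Let $d_1,\ldots,d_l$, with $l\leq L$, be swaps with disjoint supports, each within a single part. If $x$ and $x-\sum_kd_k$ are subsets of $U$, then
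$$
\nu\Big(x-\sum_kd_k\Big)\leq\nu(x)+4.
$$
\end{lem}
\begin{proof}
Call a swap $d$ \emph{light} if there are $3L$ swaps $a$, with pairwise disjoint spans and with supports disjoint from that of $d$, for which $a-d$ is safe. By \eqref{safeEqn} and averaging, any $6L+1$ swaps with disjoint spans include a light one. A family of intervals with no $6L+1$ disjoint members can be pierced by $6L$ points. So some set of at most $6L$ elements meets the span of every swap that is not light. Let $\mathcal P_L$ consist of these elements, as singletons, and the maximal intervals avoiding them. Every swap within a part is then light.

For each $d_k$, list $3L$ swaps showing that it is light. Discard those whose support meets the support of any of $d_1,\ldots,d_l$. At least $L$ remain on each list. We choose one swap $a_k$ from each list so that the spans are disjoint. To do this, repeatedly take the swap with the leftmost right endpoint among the lists not yet used, and discard all swaps whose spans meet its span. Each discarded span contains that right endpoint, so every other list loses at most one member in each step.

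Write $a_k=e_{i_k}-e_{j_k}$, and sort the indices $k$ into four classes according to $(x_{i_k},x_{j_k})$. Subtracting some of the $d_k$ does not affect these classes. It therefore suffices to show that subtracting all of the $d_k$ in one class increases $\nu$ by at most $1$. Number the class so that $i_1<j_1<\cdots<i_t<j_t$, and note that $\|\sum_k a_k\|\leq1$.

\noindent\textbf{Case $(0,1)$.} Add each of the safe vectors $a_k-d_k$. Then subtract $\sum_k a_k$, at a cost of at most $1$.

\noindent\textbf{Case $(1,0)$.} Perform the same two steps in the opposite order.

\noindent\textbf{Case $(0,0)$.} Insert $j_t$, add $a_t-d_t$, replace $i_t$ by $j_{t-1}$, add $a_{t-1}-d_{t-1}$, and so on. All of these steps are safe. Finally delete $i_1$, at a cost of at most $1$.

\noindent\textbf{Case $(1,1)$.} Delete $i_1$, at a cost of at most $1$. Then add $a_1-d_1$, replace $i_2$ by $j_1$, add $a_2-d_2$, and so on, and finally insert $j_t$. All of these steps are safe.
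\end{proof}

Let $D$ be a family of swaps with disjoint supports. Let $Z$ be the union of the supports, and let $U'=U\setminus Z$. A \emph{setting} is a set $\sigma\subseteq Z$ containing exactly one element from each support. The swap $e_i-e_j$ is \emph{on} if $i\in\sigma$, and \emph{off} if $j\in\sigma$. Let $\sigma_+$ and $\sigma_-$ be the settings with all swaps on and all swaps off.

The following lemma is the main step. It says that small swaps whose total worth is a constant can pay for all $\ell$ rounds of averaging.

\begin{lem}\label{rulerLem}
Let $\ell\geq1$, $m=2^\ell$, $M=16\ell^3$ and $L=M^2+3M$. Suppose that each swap of $D$ lies within a part of $\mathcal P_L$, and that for some $x^*\subseteq U'$,
\begin{equation}\label{worthEqn}
\nu(x^*\cup\sigma_-)\geq\nu(x^*\cup\sigma_+)+20.
\end{equation}
Let $s<2B$ be an integer, and let $x^1,\ldots,x^m\subseteq U'$ satisfy $\nu(x^a\cup\sigma_-)\leq s$. Then there is an $x\subseteq U'$ with
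$$
\Big\|x-\frac1m\sum_ax^a\Big\|<1\qquad\text{and}\qquad\nu(x\cup\sigma_+)\leq s.
$$
\end{lem}
\begin{proof}
Consider only sets that meet $Z$ in a setting, and regard each swap as a single Boolean variable. By Lemma \ref{tradeLem}, the resulting function is hereditarily unate, and it is increasing. As before, we can therefore list the swaps so that turning one off and an earlier one on always preserves winning. Say that one subfamily of $D$ \emph{beats} another if it has at least as many members in every initial segment of this list. Replacing the family of swaps that are on by a family that beats it preserves winning. In vector expressions, a subfamily stands for the sum of its members.

By Lemma \ref{partLem} and \eqref{worthEqn}, we have $|D|>L$. Call the first $L$ swaps the \emph{store}, and let $F$ consist of the last $M$ of these. Turning off any part of the store increases $\nu$ by at most $4$. Deal the remaining swaps cyclically, in order, into piles $\Pi_1,\ldots,\Pi_M,\Pi_*$. Then:
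\begin{enumerate}
\item[(i)] each $\Pi_c$ beats $\Pi_*$;
\item[(ii)] $\Pi_*$ together with any one swap from the store beats each $\Pi_c$;
\item[(iii)] any $t$ of the piles $\Pi_1,\ldots,\Pi_M$, together with $F$, beat any $t$ of these piles.
\end{enumerate}

\begin{claim}
The vector $\Pi_*-F$ is safe.
\end{claim}
\begin{proof}
Otherwise $F-\Pi_*$ is safe. Start at $x^*\cup\sigma_+$ and turn off the store. Trade $\Pi_*$ for $F$, and then trade $F$ for $M$ swaps of the store outside $F$. Next, for each $c\in[M]$, use (ii) to trade $\Pi_c$ for $\Pi_*$ and one fresh swap of the store outside $F$, and dispose of $\Pi_*$ as before, using $M$ more fresh swaps. In total this uses $M+M(M+1)=L-M$ swaps, which is the number available. None of these trades increases $\nu$. Turning off the store a second time, we reach $x^*\cup\sigma_-$ having increased $\nu$ by at most $8$. This contradicts \eqref{worthEqn}.
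\end{proof}

For $I\subseteq[M]$, let $\sigma_I$ be the setting in which exactly the piles $\Pi_c$ with $c\in I$ are on. We have that
\begin{equation}\label{pileEqn}
\text{if $|J|>|I|$, then replacing $\sigma_I$ by $\sigma_J$ preserves winning.}
\end{equation}
Indeed, by (iii) we may pass to $F$ together with $|I|$ of the piles indexed by $J$. We then trade $F$ for $\Pi_*$, trade $\Pi_*$ for another pile indexed by $J$, and turn on the rest.

Let $Q=\{2B+1,2B+2\}$ and $E=\Pi_1\cup\cdots\cup\Pi_{M/4}$.

\begin{claim}
The vector $E-Q$ is safe.
\end{claim}
\begin{proof}
Otherwise $Q-E$ is safe, so turning off $E$ increases $\nu$ by at most $2$. Start at $x^*\cup\sigma_+$, turn off the store and $E$, and trade $\Pi_*$ for $\Pi_1$. We reach a setting $\sigma_I$ with $|I|=3M/4+1$. By \eqref{pileEqn}, we may pass to some $J\supseteq[M/4]$ of size $\max(|I|+1,M/4)$, and then turn off $E$ again. Since $M\geq16$, five such rounds bring us to $\sigma_-$. The total increase in $\nu$ is at most $4+2+10$, contradicting \eqref{worthEqn}.
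\end{proof}

For $x\subseteq U'$, let $\phi(x)$ be the least $|I|$ for which $[s]\cup x\cup\sigma_I$ wins, and let $\phi(x)=M$ if there is none. Thus $\phi(x^a)=0$. Put $\Delta=M/4+1$. We need two properties of $\phi$. The first is that
\begin{equation}\label{phiLip}
\phi(y)\leq\phi(x)+\Delta\qquad\text{if }\|x-y\|\leq2.
\end{equation}
To see this, we may assume that $\phi(x)+\Delta<M$. Take $J\subseteq[M]\setminus[M/4]$ of size $\phi(x)+1$. Then $[s]\cup x\cup\sigma_J$ wins by \eqref{pileEqn}. It is dominated by $[s]\cup Q\cup y\cup\sigma_J$, and adding $E-Q$ to this set proves \eqref{phiLip}.

The second is that if $x+y=z+w$, with $\phi(x),\phi(y)<M$ and $\phi(z),\phi(w)>0$, then
\begin{equation}\label{phiAdd}
\phi(z)+\phi(w)\leq\phi(x)+\phi(y)+3.
\end{equation}
Suppose not, and let $t_x=\phi(x)+1$ and $t_y=\phi(y)+1$. There are integers $0\leq t_z<\phi(z)$ and $0\leq t_w<\phi(w)$ with $t_z+t_w=t_x+t_y$. All four numbers are at most $M$. List $t_x+t_y$ consecutive residues modulo $M$, and cut the list either after $t_x$ terms or after $t_z$ terms. This gives subsets of $[M]$ of the four sizes with $\sigma_{I_x}+\sigma_{I_y}=\sigma_{I_z}+\sigma_{I_w}$. Together with $[s]$ and the corresponding settings, $x$ and $y$ win by \eqref{pileEqn}, while $z$ and $w$ lose. This contradicts Lemma \ref{tradeLem}.

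It remains to average the $x^a$ using few rounds of balancing. For this we use the bitonic counting network of Aspnes, Herlihy and Shavit \cite{ahs}. It is a fixed sequence of $k(k+1)/2$ layers acting on $2^k$ registers. Each layer splits the registers into ordered pairs, and replaces the contents $(a,b)$ of each pair by $(\lceil(a+b)/2\rceil,\lfloor(a+b)/2\rfloor)$. For all nonnegative integer inputs, any two outputs differ by at most $1$. If we place sets in the registers and balance them, this holds for all of the partial sums $P_j$ at once.

Let $G\subseteq[m]$ be a dyadic block of size $2^k$, and let $\mu_G$ be the average of the $x^a$ with $a\in G$. We show by induction on $k$ that there are $2^k$ subsets of $U'$ with average $\mu_G$, each at distance less than $1$ from $\mu_G$ in the norm $\|\cdot\|$, on which the average of $\phi$ is at most $\Delta+3\ell^2k$. For $k=0$ this is clear.

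For $k\geq1$, take the families for the two halves of $G$. In a first layer, match the members of one family with those of the other, and balance each pair. Then apply the counting network. The outputs have average $\mu_G$ and are within distance $1$ of each other, so each is at distance less than $1$ from $\mu_G$. We have used at most $2\ell^2$ layers.

The sets produced by the first layer are at distance less than $3/2$ from $\mu_G$. Balancing keeps each partial sum between those of its two inputs, so the same is true in later layers. Hence any two sets produced in this step are at distance at most $2$. If one of them has $\phi=0$, then all have $\phi\leq\Delta$ by \eqref{phiLip}, and the step is complete.

Suppose then that all of them have $\phi>0$, and note that
$$
2\Delta+3\ell^3=11\ell^3+2<M.
$$
By \eqref{phiLip} and the inductive hypothesis, the members of the two initial families have $\phi<M$. So \eqref{phiAdd} applies to the first layer, which therefore produces a set with $\phi\leq\Delta+3\ell^2(k-1)+3/2$. By \eqref{phiLip} again, every set produced in this step has $\phi<M$. Thus \eqref{phiAdd} applies in every layer, and each layer raises the average of $\phi$ by at most $3/2$. This completes the induction.

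Taking $G=[m]$ gives a set $x$ with $\|x-\mu_G\|<1$ and $\phi(x)<M$. For this set, $[s]\cup x\cup\sigma_+$ wins.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mainProp}]
By \eqref{lipEqn}, it is enough to show that $\nu(p)<B+140$. Suppose otherwise. Let $N$ be least such that some convex combination $p'$ of $N$ winning subsets of $U$ has $\nu(p')>B$. Put $\ell=\lceil\log_2N\rceil$, and define $m,M,L$ as in Lemma \ref{rulerLem}. Lemma \ref{logLem} gives $2\ell+5>700$, and therefore $12L+2<2^{\ell-1}<N$. We will use $p$ to find a family of swaps, and then use these swaps to bound $\nu(p')$.

\medskip
\noindent\textbf{Step 1: Finding the swaps.}
By Carath\'eodory's theorem, some convex combination $p''$ of at most $12L+2$ winning subsets of $U$ has the same sum as $p$ on every part of $\mathcal P_L$. By the choice of $N$, we have $\nu(p'')\leq B$. The sets $r(p'')$ and $r(p)$ have equally many elements in every part. So $r(p'')-r(p)$ is a sum of swaps and negatives of swaps, with disjoint supports, each within a part.

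Add the swaps with positive sign to $r(p)$ one at a time. Each lowers $\nu$ by $0$ or $1$, and the final set dominates $r(p'')$. Along the way we therefore find sets $Y$ and $X=Y+\sum_{d\in D_0}d$ with
$$
\nu(Y)=B+140,\qquad \nu(X)=B.
$$
Let $o=(X+Y)/2$. By Lemma \ref{midLem},
\begin{equation}\label{oEqn}
B-1\leq\nu(o)\leq B+72.
\end{equation}

Let $V$ be the union of the supports of the swaps in $D_0$, so that $o_i=1/2$ for $i\in V$. Cut $V$, in increasing order, into \emph{windows} of four elements, the last one possibly shorter. Each swap of $D_0$ shares a window with at most six others. So $D_0$ can be split into seven classes, with no two swaps of a class meeting the same window. Passing from $Y$ to $X$ one class at a time, we find a class $D$ that lowers $\nu$ by at least $20$. Define $Z$, $U'$ and settings using this $D$. We then have an $x^*\subseteq U'$ for which $b_\pm=\nu(x^*\cup\sigma_\pm)$ satisfy
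$$
B\leq b_+\qquad\text{and}\qquad b_++20\leq b_-\leq B+140.
$$
In particular, \eqref{worthEqn} holds.

We also get an upper bound on the worth of $D$. The set $[b_-]\cup x^*\cup\sigma_-$ wins and $[b_+-1]\cup x^*\cup\sigma_+$ loses, so their difference is safe. It turns off all of $D$ and inserts at most $141$ elements of $T\setminus[B-1]$. Every setting dominates $\sigma_-$ and is dominated by $\sigma_+$. Hence for all $x\subseteq U'$ and all settings $\sigma,\sigma'$,
\begin{equation}\label{changeEqn}
\nu(x\cup\sigma')\leq\nu(x\cup\sigma)+141\qquad\text{if }\nu(x\cup\sigma)<B.
\end{equation}

\medskip
\noindent\textbf{Step 2: Making room for the swaps.}
The sets that we wish to average need not meet $Z$ in a setting. We repair this by first averaging with $o$. For $q\in[0,1]^U$, the coordinates of $(q+o)/2$ on $V$ lie in $[1/4,3/4]$. Change its coordinates on $Z$ to $1/2$. In each full window, restore the sum by changing the coordinates outside $Z$ by equal amounts. A window has at most two elements of $Z$, so no coordinate changes by more than $1/4$, and no partial sum changes by more than $1/2$. Let $\pi(q)\in[0,1]^{U'}$ be the part of the result outside $Z$. The map $\pi$ is affine.

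There is a setting $\bar\sigma$ with $\|\bar\sigma-\frac12\mathbf 1_Z\|\leq1/2$. To see this, consider the perfect matching of $Z$ given by $D$, and the perfect matching that pairs consecutive elements of $Z$. Their union is bipartite, and we take $\bar\sigma$ to be one side. For every $q\in[0,1]^U$ we now have
\begin{equation}\label{piEqn}
\left\|\pi(q)+\bar\sigma-\frac{q+o}2\right\|\leq1.
\end{equation}

\medskip
\noindent\textbf{Step 3: Averaging.}
By Lemma \ref{logLem}, write $p'=\frac1m\sum_ap^a$ with $\nu(p^a)\leq5$, and let $x^a=r(\pi(p^a))\subseteq U'$. Lemma \ref{midLem} and \eqref{oEqn} give $\nu((p^a+o)/2)\leq B/2+41$. Then \eqref{piEqn} and \eqref{lipEqn} give $\nu(x^a\cup\bar\sigma)\leq B/2+43$, and \eqref{changeEqn} gives
$$
\nu(x^a\cup\sigma_-)\leq B/2+184.
$$
Since $\pi$ is affine, the average of the $x^a$ is within distance $1$ of $\pi(p')$. So Lemma \ref{rulerLem} gives a set $x\subseteq U'$ with $\|x-\pi(p')\|<2$ and $\nu(x\cup\sigma_+)\leq B/2+184<B$. By \eqref{changeEqn}, we have $\nu(x\cup\bar\sigma)\leq B/2+325$. By \eqref{piEqn} and \eqref{lipEqn},
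$$
\nu\left(\frac{p'+o}2\right)\leq B/2+328=678.
$$
On the other hand, $\nu(p')>B$ and $\nu(o)\geq B-1$, so Lemma \ref{midLem} shows that the left side is at least $B-2=698$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainThm}]
Let $C=2804$. If $n\leq C$, a constant $h$ will do. Otherwise we may assume that $f$ is ordered and $T=[C]$. Let $U=[n]\setminus T$. We need a halfspace $h$ with
\begin{equation}\label{sandEqn}
f(x)\leq h(x)\leq f(T\cup x)\qquad\text{for all }x\subseteq U.
\end{equation}
By the separating hyperplane theorem, it suffices to show that $\{x\subseteq U:x\text{ wins}\}$ and $\{x\subseteq U:T\cup x\text{ loses}\}$ have disjoint convex hulls.

Suppose that $p$ lies in both hulls, and let $y=r(p)$. Split $T$ into two sets $T',T''$ of size $1402$. Proposition \ref{mainProp}, applied to the restriction of $f$ to subsets of $T'\cup U$, shows that $T'\cup y$ wins. Next, define $f^*(z)=1-f([n]\setminus z)$ for $z\subseteq T''\cup U$. This function is ordered and hereditarily unate, and $\mathbf 1_U-p$ is a convex combination of subsets of $U$ that win for $f^*$. So the Proposition gives $f^*(T''\cup(U\setminus y))=1$. This says that $T'\cup y$ loses for $f$, a contradiction.
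\end{proof}

Corollary \ref{distCor} follows at once. If $f$ is not constant on a subcube whose free coordinates are $T$, then it changes value along an edge of that subcube. The fraction of such subcubes is therefore at most $2^{C-1}\sum_{i\in T}\Inf_i(f)=O(\tau)$.

For the lower bounds we break ties on a hyperplane, as in the classical examples in \cite{tz}.

\begin{proof}[Proof of Theorem \ref{lowerThm}]
Choose weights $a_1,\ldots,a_n$ independently and uniformly from $[H]$, where $H=\lceil2^{0.9n}\rceil$. A \emph{level} is a set $\{x\in\{0,1\}^n:a\cdot x=\theta\}$. A \emph{parallelogram} consists of four distinct points of the cube with $x+y=z+w$. There are at most $6^n$ parallelograms, and each lies in a level with probability at most $H^{-2}$. A two-dimensional plane contains at most four points of the cube, so a parallelogram and a given fifth point lie in a common level with probability at most $H^{-3}$. The expected number of points whose level contains a parallelogram is therefore at most
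$$
4\cdot6^nH^{-2}+12^nH^{-3}=o(2^n).
$$
There are at most $nH+1$ nonempty levels. So for large $n$, some choice of weights has a level $S$ with no parallelogram and with $|S|\geq2^{n/11}$.

Let $f$ be $1$ above $S$, $0$ below $S$, and arbitrary on $S$. Any four points as in Lemma \ref{tradeLem} would form a parallelogram in $S$. Hence all $2^{|S|}$ such functions are hereditarily unate.

For the second statement, fix a hereditarily unate function $g$ in $k$ variables that is not a halfspace. Such a function exists by the count above. For $x\in\{0,1\}^{2n}$ and $y\in\{0,1\}^k$, let $f(x,y)$ be $1$ if $|x|>n$, be $0$ if $|x|<n$, and be $g(y)$ if $|x|=n$. Four points violating Lemma \ref{tradeLem} would all have $|x|=n$, and would give a violation for $g$. So $f$ is hereditarily unate. All of its influences are $O(n^{-1/2})$. Any halfspace disagrees with $f$ at some $(x,y)$ for each $x$ with $|x|=n$, and so with probability at least $2^{-k}\binom{2n}{n}4^{-n}=\Omega(n^{-1/2})$.
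\end{proof}

\section{Pseudorandomness Application}

Equation \eqref{sandEqn} places a halfspace between two restrictions of $f$. We get Corollary \ref{foolCor} by choosing the two restrictions to have nearly the same distribution.

\begin{proof}[Proof of Corollary \ref{foolCor}]
We may assume that $f$ is ordered. If $t=n$ we take $h^\pm=f$, and if $t<C$ we take $h^-=0$ and $h^+=1$. Assume then that $C\leq t<n$.

For each $a\subseteq[t]$ with $|a|\leq t-C$, obtain $a'$ by adding $C$ random elements of $[t]\setminus a$. Fix the coordinates in $a$ to $1$ and those in $[t]\setminus a'$ to $0$. The resulting function is ordered and hereditarily unate, and its first $C$ coordinates are $a'\setminus a$. By \eqref{sandEqn}, there is a halfspace $h_a$ with
$$
f(a\cup x)\leq h_a(x)\leq f(a'\cup x)\qquad\text{for all }x\subseteq[n]\setminus[t].
$$
Let $h^+(a\cup x)=h_a(x)$, and let $h^+(a\cup x)=1$ when $|a|>t-C$. Then $h^+\geq f$.

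For uniform $a$, the event $|a|>t-C$ has probability $O(t^{-1/2})$. Outside this event, $a'$ is uniform among the sets of its size, and $|a'|=|a|+C$. The binomial distribution is within $O(t^{-1/2})$ of its shift by $C$ in total variation. Hence for some choice of the sets $a'$ we have $\E[h^+]\leq\E[f]+O(t^{-1/2})$. The same argument applied to $1-f$ gives $h^-$.

Finally, it is shown in \cite{dgjsv} that for some $k=O(\epsilon^{-2}\log^2(1/\epsilon))$, every $k$-wise independent distribution fools every halfspace with error $\epsilon/2$. Choose $t=O(\epsilon^{-2})$ so that $\E[h^+-h^-]\leq\epsilon/2$. Under a $(t+k)$-wise independent distribution, the first $t$ coordinates are uniform, and conditioned on them the others are $k$-wise independent. Such a distribution fools both $h^+$ and $h^-$ with error $\epsilon/2$, and therefore fools $f$ with error $\epsilon$.
\end{proof}

\end{document}
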